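# Random projection methods in Hilbert spaces: a sharp logarithmic loss and its removal by random relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study successive projections onto closed convex sets drawn independently from a fixed distribution in a separable Hilbert space. Let $F$ be the mean squared distance to the sets, assumed finite. If the sets have a common point, the worst-case order of $\mathbb E F(x_n)$ is shown to be exactly $(\log n)^2/n$. Without this assumption, the worst-case order of $\mathbb E F(x_n)/F(x_0)$ is exactly $(\log n)^2$. The lower bounds use polytopes whose number and dimension grow with $n$. For an infinite family in $\ell^2$, the step lengths can be almost surely unbounded and fail to converge in law. Independent, uniformly distributed relaxation parameters remove both logarithmic factors. Applications to forward-backward and gradient steps for convex functions are given.

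**Keywords:** common solution; inconsistent constraints; last iterate; random projection; relaxation

## 1 Introduction and preliminaries

A problem with many constraints is usually attacked by an iteration that handles the constraints separately. Sun [1] did this for two variational inclusions, an equilibrium problem and infinitely many nonexpansive mappings, and proved strong convergence of an anchored, relaxed scheme. That theorem presupposes a common solution, and the $n$th step of the scheme evaluates $n$ of the mappings. It also leaves open how well the $n$th iterate satisfies the constraints.

We answer this question for the cheapest scheme available for an infinite family, which draws one constraint at random in each step. The model case is

$$x_{n+1}=P_{\omega_{n+1}}x_n,\qquad F(x)=\int d(x,C_\omega)^2\,d\mu(\omega), \tag{1.1}$$

where $P_\omega$ is the projection onto a closed convex set $C_\omega$ and $\omega_1,\omega_2,\dots$ are independent with law $\mu$.

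For cyclic projections onto sets which need not intersect, see [2–4]; for cyclic rates in the consistent case, see [5]. In Euclidean spaces, random projections converge in law when an invariant measure exists [6]. Related results for inconsistent constraints are in [7, 8].

If the sets have a common point, the average of the first $n$ values of $\mathbb EF(x_k)$ is $O(1/n)$ by a standard argument; compare [9]. The last iterate is harder, because $\mathbb EF(x_n)$ need not decrease. Evron et al. [10] obtained $\mathbb EF(x_n)=O(n^{-1/4})$. Attia, Schliserman, Sherman and Koren [11] improved this to $O(n^{-1/2})$, the best bound known to us for general convex sets. For linear systems, the order $O(n^{-3/4})$ was obtained in [12].

In Section 2 we prove that, with an absolute constant $c$,

$$\mathbb EF(x_n)\le c\,\log^2(n+2)\Big(\frac{\|x_0-z\|^2}{n+1}+F(z)\Big)\quad\text{for every point } z.$$

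We then show that the squared logarithm cannot be reduced in a bound that is independent of the dimension and of the number of sets. Finally, we show that it disappears if the projections are relaxed with independent uniform weights. Section 3 contains an example of divergence and applications to variational inclusions with convex potentials. All estimates concern residuals, and not the distance to the solution set.

Several ingredients have precedents. Running two orbits with the same samples is familiar from stability analysis [13]. Generating convex sets from a prescribed orbit is done in [14, 15]. Deriving regularity in time from a change of scale goes back to Bénilan and Crandall [16]. A necessary logarithm for last iterates is known in the different setting of nonsmooth subgradient methods [17].

Throughout, $H$ is a real separable Hilbert space, $x_0\in H$ is not random, and $s_+=\max\{s,0\}$. We use standard facts on projections and convex functions from [18]. We consider mappings $T_\omega:H\to H$ and functions $\ell_\omega:H\to[0,\infty)$, jointly measurable in $(\omega,x)$, such that

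$$F(x)=\int\ell_\omega(x)\,d\mu(\omega)$$

is finite. For a constant $\nu\in(0,1]$ and all $\omega,x,y$, we impose the following conditions:

(A1) $\|T_\omega x-T_\omega y\|^2+\nu\|(x-T_\omega x)-(y-T_\omega y)\|^2\le\|x-y\|^2$;

(A2) $\|T_\omega x-y\|^2+\nu\,\ell_\omega(x)\le\|x-y\|^2+\nu^{-1}\ell_\omega(y)$;

(A3) $\|x-T_\omega x\|^2\le\ell_\omega(x)$.

By (A2), $F$ is finite everywhere once it is finite at one point. A *family of convex sets* will mean nonempty closed convex sets $C_\omega$ such that $P_\omega x$ is jointly measurable and the function $F$ in (1.1) is finite.

**Lemma 1.1** *The choice $T_\omega=P_\omega$, $\ell_\omega=d(\cdot,C_\omega)^2$ satisfies* (A1)–(A3) *with $\nu=1/2$.*

*Proof* Condition (A3) is an equality, and firm nonexpansiveness gives (A1) even with $\nu=1$. Put $v=x-P_\omega x$. Since $\langle v,P_\omega x-P_\omega y\rangle\ge0$,

$$\|P_\omega x-y\|^2-\|x-y\|^2\le-\|v\|^2+2\langle v,y-P_\omega y\rangle\le-\tfrac12\ell_\omega(x)+2\ell_\omega(y).\qquad\square$$

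**Lemma 1.2** *For a real sequence $\{r_k\}$ and a power of two $J$,*

$$r_n\le\Big(\frac1J\sum_{k=n}^{n+J-1}r_k^2\Big)^{1/2}+\frac12\sum_{j=1,2,4,\dots,J/2}\Big(\frac1j\sum_{k\ge n}(r_{k+j}-r_k)^2\Big)^{1/2}.$$

*Proof* Let $m_j$ be the mean of $r_n,\dots,r_{n+j-1}$. Then $m_1=r_n$ and

$$m_j-m_{2j}=\frac1{2j}\sum_{k=n}^{n+j-1}(r_k-r_{k+j}).$$

Sum over $j$ and apply the Cauchy–Schwarz inequality. □

The remaining two lemmas serve the lower bound. Put

$$\psi(s)=\operatorname{sgn}(s)\big(1-e^{-|s|}\big),\qquad \chi(s)=\tfrac14e^{-|s|}\psi(s)^2 .$$

**Lemma 1.3** *For $j,j'>0$ and $d\ge0$ let*

$$K(j,j',d)=\frac{jj'}{j+j'+d}.$$

(1) *For every Hilbert space $E$, the kernel $K(j,j',6\|y-y'\|^2)$ is positive semidefinite on $(0,\infty)\times E$.*

(2) *We have $-\frac14\le\partial_3K\le0\le\partial_1K$. The partial derivatives of order $m\geq1$ are $O\big((j+j')^{1-m}\big)$.*

(3) *If $d\ge3|j-j'|$ and $s=\log(j'/j)$, then $1-4\,\partial_1K(j,j',d)\ge\chi(s)-\psi(s)$.*

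*Proof* We have $K=\int_0^\infty je^{-j\xi}\,j'e^{-j'\xi}\,e^{-d\xi}\,d\xi$, and Gaussian kernels on a Hilbert space are positive semidefinite [19]. This gives (1). Part (2) follows by differentiation.

For (3), note that

$$\partial_1K=\frac{j'(j'+d)}{(j+j'+d)^2}$$

decreases in $d$ when $j'+d\ge j$. So we may take $d=3|j-j'|$. With $p=1-e^{-|s|}$, the quantity $1-4\partial_1K+\psi(s)$ then equals

$$\frac{p^2(3+p)}{(1+p)^2}\quad\text{if } s\ge0,\qquad\qquad\frac{p^2(1-p)}{(1+p)^2}\quad\text{if } s\le0.$$

Both expressions are at least $\chi(s)$. □

**Lemma 1.4** *There are a smooth curve $h:(0,\infty)\to L^2(0,\infty)$, a function $\eta$ and constants $A,B,\alpha>0$ with the following properties:*

(1) *$\|h^{(m)}(j)\|=c_mj^{1/2-m}$ for $m\ge0$, with constants $c_m$;*

(2) *$\langle\dot h(j),h(j)-h(j')\rangle=\eta(\log(j'/j))$, and $e^{-s/4}\eta(s)$ has a positive limit as $s\to\infty$;*

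(3) *$\eta(s)+B\psi(\alpha s)+A\chi(s)\ge\frac12s_+^2$ for all real $s$.*

*Proof* Let $f(\xi)=\xi^{-1/4}(1-4\xi)e^{-\xi}$ and $h(j)=f(\cdot/j)$. All the functions $(\xi\partial_\xi)^mf$ lie in $L^2$, so $h$ is smooth and (1) follows by scaling. The identity in (2) holds with the smooth function

$$\eta(s)=\int_0^\infty\xi f'(\xi)\big(f(e^{-s}\xi)-f(\xi)\big)\,d\xi .$$

Dominated convergence and integration by parts give

$$\lim_{s\to\infty}e^{-s/4}\eta(s)=\int_0^\infty\xi^{3/4}f'(\xi)\,d\xi=-\tfrac34\int_0^\infty\xi^{-1/2}(1-4\xi)e^{-\xi}\,d\xi=\tfrac34\sqrt\pi .$$

Since $\|f(e^{-s}\cdot)\|=e^{s/2}\|f\|$, we also have $\eta(s)\to\frac12\|f\|^2$ as $s\to-\infty$. Moreover, $\eta(0)=0$ and $\eta'(0)=-\|\xi f'\|^2<0$.

Take $B=\frac14\|f\|^2$ and $\alpha=-\eta'(0)/B$. The continuous function $\eta(s)+B\psi(\alpha s)-\frac12s_+^2$ is then positive for large $|s|$ and is $O(s^2)$ near $0$. On every bounded interval, $\chi(s)$ is at least a positive multiple of $s^2$. Hence (3) holds for large $A$. □

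## 2 Main results

**Theorem 2.1** *Assume* (A1)–(A3), *and let $x_{n+1}=T_{\omega_{n+1}}x_n$, where the $\omega_n$ are independent with law $\mu$. Then, for all $n\ge0$ and $z\in H$,*

$$\mathbb E\|x_n-x_{n+1}\|^2\le\nu^{-4}\Big(2+\tfrac12\log_2(n+1)\Big)^2\Big(\frac{\|x_0-z\|^2}{n+1}+F(z)\Big).$$

*For a family of convex sets and the iteration* (1.1), *the left side is $\mathbb EF(x_n)$ and one may take $\nu=1/2$.*

*Proof* Put $r_n=(\mathbb E\|x_n-x_{n+1}\|^2)^{1/2}$. Taking expectations in (A2) and summing gives

$$\mathbb E\|x_t-z\|^2+\nu\sum_{k<t}\mathbb EF(x_k)\le\|x_0-z\|^2+\nu^{-1}tF(z). \tag{2.1}$$

With $z=x_0$ and (A3), this yields

$$\mathbb E\|x_t-x_0\|^2\le\nu^{-1}tF(x_0),\qquad\sum_{k<t}r_k^2\le\nu^{-2}tF(x_0). \tag{2.2}$$

First, we compare the orbit with a delayed copy. Fix $j\ge1$, and let $y_0=x_0$ and $y_{k+1}=T_{\omega_{j+k+1}}y_k$. The sequence $\{y_k\}$ has the same law as $\{x_k\}$. Apply (A1) to the pairs $x_{j+k},y_k$ and sum over $k$. By the triangle inequality in $L^2$ and (2.2),

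$$\sum_{k\ge0}(r_{k+j}-r_k)^2\le\sum_{k\ge0}\mathbb E\big\|(x_{j+k}-x_{j+k+1})-(y_k-y_{k+1})\big\|^2\le\nu^{-2}jF(x_0). \tag{2.3}$$

For $n\ge1$, use Lemma 1.2 with $n\le J<2n$. From (2.2) and (2.3) we get

$$r_n\le\nu^{-1}\big(\sqrt2+\tfrac12\log_2J\big)F(x_0)^{1/2}\le\nu^{-1}\Big(2+\tfrac12\log_2(n+1)\Big)F(x_0)^{1/2}. \tag{2.4}$$

The final bound also holds for $n=0$, by (A3).

Finally, we restart the orbit. For $k\le n$, condition on $x_k$ and apply (2.4) to the remaining steps:

$$r_n^2\le\nu^{-2}\Big(2+\tfrac12\log_2(n+1)\Big)^2\,\mathbb EF(x_k).$$

Average over $k=0,\dots,n$ and use (2.1) with $t=n+1$. □

**Theorem 2.2** *There is an absolute constant $c>0$ with the following property. For every sufficiently large $n$ there are a Euclidean space, a point $x_0$ and polytopes $C_1,\dots,C_{n^3}$ with a common point $z$, such that*

$$\max_i d(x_0,C_i)\le1,\qquad\|x_0-z\|^2\le n,$$

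*and the iteration* (1.1) *with uniform sampling satisfies*

$$\mathbb P\big(\|x_n-x_{n+1}\|\ge c\log n\big)\ge1-\frac1n .$$

*Consequently, over all families of convex sets with a nonempty intersection $\Omega$, the supremum of $\mathbb EF(x_n)/d(x_0,\Omega)^2$ has exact order $(\log n)^2/n$. Over all families of convex sets, the supremum of $\mathbb EF(x_n)/F(x_0)$ has exact order $(\log n)^2$.*

*Proof* The last two assertions follow from the first and Theorem 2.1. To prove the first, we prescribe the iterate for every history of distinct samples, and then define the polytopes as convex hulls.

*Step 1. Notation and the inequality to be proved.* Let $\kappa\in(0,\frac12)$ be a small absolute constant, and put

$$j_0=\lceil n^{1-\kappa}\rceil,\qquad N=n+1+j_0,\qquad M=\sqrt N,\qquad L=\log(N/j_0).$$

Then $n^\kappa\le e^L\le3n^\kappa$. The letter $Q$ denotes a quantity $c'e^{c'L}$, where $c'$ is an absolute constant, independent of $\kappa$ and $n$, which may change between occurrences. Only finitely many such constants occur. We fix $\kappa$ so small that every $Q$ is $o(M)$ as $n\to\infty$, and we take $n$ large.

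A *word* is a sequence $V=(i_1,\dots,i_t)$ of distinct letters from $\{1,\dots,n^3\}$, with $0\le t\le n+1$. Extend it to the left by $i_m=m$ for $m\le0$, and write $V(a)=i_{t-a}$ for $a\ge0$. Thus $V(a)$ is the entry of age $a$. Let $V^-$ be $V$ without its last letter, and let $\{e_i\}$ be the standard basis of $\ell^2(\mathbb Z)$. To a word of length $t$ we attach

$$j=N-t\in[j_0,N],\qquad u_t=\log(N/j)\in[0,L].$$

Let $V,V'$ be nonempty words *with the same last letter*. Primed quantities refer to $V'$. Let $D$ be the number of letters that occur in exactly one of the two words, and put

$$s=u_t-u_{t'}=\log(j'/j).$$

Note that $|t-t'|=|j-j'|\le D$. For a map $X$ from words to a Hilbert space, define

$$b(X)=\big\langle X(V^-)-X(V),\,X(V)-X(V')\big\rangle .$$

We seek $X$ with $b(X)\ge0$ for all such pairs, since this is the inequality that characterizes a projection. The quantity $b$ is additive over orthogonal sums, and $X$ will have seven components. The component $X_3$ produces the long step but violates the inequality by about $\frac12s_+^2$. The components $X_4,\dots,X_7$ make up this deficit through Lemma 1.4(3). The components $X_1,X_2$ absorb the errors.

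*Step 2. Geometric profiles.* For $0<\gamma<1$ let

$$G_\gamma(V)=\sum_{a\ge0}\gamma^ae_{V(a)}.$$

Then $\|G_\gamma(V)\|^2=1/(1-\gamma^2)$ for every word, and $G_\gamma(V)=\gamma G_\gamma(V^-)+e_{V(0)}$. Since $V(0)=V'(0)$, it follows that

$$b(G_\gamma)=\frac{1-\gamma}{2\gamma}\|G_\gamma(V)-G_\gamma(V')\|^2 .$$

Moreover,

$$\|G_\gamma(V^-)-G_\gamma(V)\|^2\le2,\qquad\langle G_\gamma(V^-)-G_\gamma(V),G_\gamma(V)\rangle\ge-1. \tag{2.5}$$

From now on $\gamma=1-1/M$. Put

$$X_1=G_{1-1/N},\qquad X_2=G_\gamma,\qquad Z=\|X_2(V)-X_2(V')\|^2.$$

Each letter of a word has a coefficient at least $1/e$ in $X_1$. Therefore

$$b(X_1)\ge\frac{D}{2e^2N},\qquad b(X_2)\ge\frac{Z}{2M}. \tag{2.6}$$

*Step 3. Linear profiles.* Let $(\sigma_t,\tau_t)$ be one of the three pairs

$$(1+u_t,\,1+u_t),\qquad(1,\,e^{u_t}),\qquad(1,\,e^{\alpha u_t}),$$

and let $\lambda_t=\sigma_t/\tau_t$. In each case $\sigma_t$ and $\tau_t$ are nondecreasing and $\lambda_t$ is nonincreasing. All three lie in $[1/Q,Q]$ and change by at most $Q/N$ when $t$ increases by one. Put

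$$\phi_t(\xi)=(\sigma_t-\lambda_t\xi)_+,\qquad S(V)=\sum_{a\ge0}\phi_t(a/M)\,e_{V(a)} .$$

Then

$$S(V^-)-S(V)=-\sigma_te_{V(0)}+\sum_{a\ge1}\Gamma_ae_{V(a)},\qquad\Gamma_a=\phi_{t-1}\Big(\frac{a-1}M\Big)-\phi_t\Big(\frac aM\Big).$$

For $1\le a<M\tau_t+1$, the same difference without the positive parts is

$$\Gamma_a^*=\frac{\lambda_{t-1}}M-(\sigma_t-\sigma_{t-1})-(\lambda_{t-1}-\lambda_t)\frac aM=\frac{\lambda_t}M+O\Big(\frac QN\Big).$$

It is positive and nonincreasing in $a$. We have $\Gamma_a=\Gamma_a^*$ for $a\le M\tau_t$, and $\Gamma_a=0$ for $a\ge M\tau_t+1$. At the one possible index in between, $0\le\Gamma_a\le\Gamma_a^*$. Hence $\{\Gamma_a\}$ is nonnegative and nonincreasing, and

$$\sigma_t^2\le\|S(V^-)-S(V)\|^2\le\sigma_t^2+\frac QM,\qquad\langle S(V^-)-S(V),S(V)\rangle\ge-\sigma_t^2. \tag{2.7}$$

The entries $V(a)$ with $a\ge1$ are distinct and differ from $V'(0)$. Since $\phi_{t'}$ is also nonnegative and nonincreasing, the rearrangement inequality gives

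$$b(S)\ge\sigma_t(\sigma_{t'}-\sigma_t)+\sum_{a\ge1}\Gamma_a\,(\phi_t-\phi_{t'})(a/M).$$

The function $\phi_t-\phi_{t'}$ is continuous, has at most three affine pieces, and is bounded in absolute value by $QD/N$. So its total variation is also at most $QD/N$. Furthermore,

$$\sum_{a\ge1}\Big|\Gamma_a-\frac{\lambda_t}M\mathbf 1_{\{a\le M\tau_t\}}\Big|\le\frac QM .$$

Replacing the resulting Riemann sum by an integral, we obtain

$$b(S)\ge\sigma_t(\sigma_{t'}-\sigma_t)+\lambda_t\int_0^{\tau_t}(\phi_t-\phi_{t'})\,d\xi-\frac{QD}{NM}.$$

A direct computation in the cases $\tau_{t'}\ge\tau_t$ and $\tau_{t'}\le\tau_t$ shows that

$$\lambda_t\int_0^{\tau_t}\phi_{t'}\,d\xi=\tfrac12\sigma_t\sigma_{t'}\Big(1-\psi\big(\log(\tau_t/\tau_{t'})\big)\Big).$$

Thus

$$b(S)\ge\tfrac12\sigma_t(\sigma_{t'}-\sigma_t)+\tfrac12\sigma_t\sigma_{t'}\,\psi\big(\log(\tau_t/\tau_{t'})\big)-\frac{QD}{NM}.$$

Let $X_3,X_4,X_5$ be the maps $S$ belonging to the three pairs, in the order listed. For the first pair, the two main terms cancel if $t'\ge t$, and their sum is $-\frac12(\sigma_t-\sigma_{t'})^2$ if $t'\le t$. Therefore

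$$\begin{aligned}b(X_3)&\ge-\tfrac12s_+^2-\frac{QD}{NM},\\ b(X_4)&\ge\tfrac12\psi(s)-\frac{QD}{NM},\\ b(X_5)&\ge\tfrac12\psi(\alpha s)-\frac{QD}{NM}.\end{aligned} \tag{2.8}$$

*Step 4. A component depending only on the length.* Let $X_6(V)=h(j)$, so that $X_6(V^-)=h(j+1)$. By Lemma 1.4(1),

$$\|h(j+1)-h(j)-\dot h(j)\|=O(j_0^{-3/2}),\qquad\|h(j)-h(j')\|=O(Dj_0^{-1/2}).$$

Hence

$$b(X_6)\ge\eta(s)-\frac{QD}{NM}. \tag{2.9}$$

*Step 5. A nonlinear component.* Let $\mathbf 1_V=e_{i_1}+\dots+e_{i_t}$ and $Y(V)=\mathbf 1_V-G_{\gamma^2}(V)$. By Lemma 1.3(1), there are vectors $X_7(V)$ such that, for any two words $U,U'$,

$$\langle X_7(U),X_7(U')\rangle=K\big(N-|U|,\,N-|U'|,\,6\|Y(U)-Y(U')\|^2\big).$$

Put

$$d_0=6\|Y(V^-)-Y(V)\|^2,\quad d_1=6\|Y(V)-Y(V')\|^2,\quad d_2=6\|Y(V^-)-Y(V')\|^2 .$$

We first estimate these three numbers. Since $Y(V^-)-Y(V)=-(1-\gamma^2)G_{\gamma^2}(V^-)$, we have $d_0\le12/M$.

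The coordinates of $G_{\gamma^2}$ are the squares of those of $G_\gamma$, so $\|G_{\gamma^2}(V)-G_{\gamma^2}(V')\|^2\le4Z$. Since $\|\mathbf 1_V-\mathbf 1_{V'}\|^2=D$, it follows that

$$3D-24Z\le d_1\le12D+48Z. \tag{2.10}$$

Next,

$$\frac{b(Y)}{1-\gamma^2}=\gamma^2\big\langle G_{\gamma^2}(V^-),\,G_{\gamma^2}(V^-)-G_{\gamma^2}(V'^-)\big\rangle-\big\langle G_{\gamma^2}(V^-),\,\mathbf 1_V-\mathbf 1_{V'}\big\rangle .$$

The first inner product is nonnegative, because $G_{\gamma^2}$ has constant norm. The second equals $\sum\gamma^{2a-2}$, summed over the ages $a$ of the letters of $V$ that are absent from $V'$. This is at most $\gamma^{-2}Z$. Hence $b(Y)\ge-3Z/M$, and

$$d_2=d_0+d_1+12\,b(Y)\ge d_0+d_1-\frac{36Z}M. \tag{2.11}$$

By the definition of $X_7$,

$$b(X_7)=\big[K(j+1,j,d_0)-K(j,j,0)\big]-\big[K(j+1,j',d_2)-K(j,j',d_1)\big].$$

By (2.11) and Lemma 1.3(2), replacing $d_2$ with $d_0+d_1$ increases the right side by at most $9Z/M$. For $p\ge j_0$ and $d\ge0$ put

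$$R(p,d)=K(j+1,p,d_0+d)-K(j,p,d)-\partial_1K(j,p,d).$$

By Lemma 1.3(2) and Taylor's formula, both partial derivatives of $R$ are $O(d_0/j_0+j_0^{-2})$, which is at most $Q/(NM)$. Since $\partial_1K(j,j,0)=\frac14$, we find

$$b(X_7)\ge\tfrac14-\partial_1K(j,j',d_1)-\frac{Q(D+d_1)}{NM}-\frac{9Z}M .$$

Replacing $d_1$ with $d_1+24Z$ changes $\partial_1K$ by at most $QZ/N$. By (2.10), Lemma 1.3(3) applies at this new argument. Using the upper bound in (2.10) and $Q/N=o(1/M)$, we conclude that

$$b(X_7)\ge\tfrac14\big(\chi(s)-\psi(s)\big)-\frac{QD}{NM}-\frac{10Z}M. \tag{2.12}$$

Lemma 1.3(2) also gives

$$\begin{aligned}\|X_7(V^-)-X_7(V)\|^2&\le\frac1{2(2j+1)}+\frac{d_0}2\le1,\\ \langle X_7(V^-)-X_7(V),X_7(V)\rangle&\ge-\frac{d_0}4\ge-1.\end{aligned} \tag{2.13}$$

*Step 6. The polytopes.* With $A,B$ from Lemma 1.4, form the orthogonal sum

$$X=\big(X_1,\ \sqrt{80A}\,X_2,\ X_3,\ \sqrt{2A}\,X_4,\ \sqrt{2B}\,X_5,\ X_6,\ \sqrt{4A}\,X_7\big).$$

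Add (2.6), (2.8), (2.9) and (2.12) with the corresponding weights. The terms in $Z$ cancel, and so do the terms $\pm A\psi(s)$. By Lemma 1.4(3) and $Q=o(M)$,

$$b(X)\ge\Big[\eta(s)+B\psi(\alpha s)+A\chi(s)-\tfrac12s_+^2\Big]+\frac DN\Big(\frac1{2e^2}-\frac QM\Big)\ge0. \tag{2.14}$$

Let $z$ have sixth component $h(e^qN)$ and all other components zero, where $q>0$ is to be chosen. By (2.5), (2.7), (2.13) and Lemma 1.4,

$$\langle X(V^-)-X(V),X(V)-z\rangle\ge\eta(u_t+q)-(1+u_t)^2-c_*-O\big(e^{q/2}N^{1/2}j_0^{-3/2}\big),$$

with an absolute constant $c_*$. Since $\eta$ grows exponentially, we can fix an absolute $q$ such that $\eta(u+q)\ge(1+u)^2+c_*+1$ for all $u\ge0$. The last term above tends to zero as $n\to\infty$. Thus

$$\langle X(V^-)-X(V),X(V)-z\rangle\ge0. \tag{2.15}$$

Let $C_i$ be the convex hull of $z$ and of all $X(V')$ with $V'$ ending in the letter $i$. Let $x_0=X(\varnothing)$. These finitely many vectors span a Euclidean space. If $V$ ends in $i$, then (2.14) and (2.15) give $\langle X(V^-)-X(V),X(V)-y\rangle\ge0$ for all $y\in C_i$. This means that

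$$P_{C_i}X(V^-)=X(V).$$

The samples $\omega_1,\dots,\omega_{n+1}$ are distinct with probability at least $1-\binom{n+1}2n^{-3}\ge1-1/n$. In that event, $x_t=X(\omega_1,\dots,\omega_t)$ for all $t\le n+1$. Applying (2.7) to $X_3$, we get

$$\|x_n-x_{n+1}\|\ge1+L\ge\kappa\log n .$$

Finally, the step bounds (2.5), (2.7), (2.13) and Lemma 1.4(1) at $t=1$ give $d(x_0,C_i)=O(1)$. Each component of $x_0$ and of $z$ has squared norm $O(N)$, and $N\le3n$. Scaling the whole configuration by an absolute constant completes the proof. □

The scheme in [1] keeps a fraction $\beta_n$ of the current point in each step. The next theorem shows that choosing this fraction at random improves the worst-case order.

**Theorem 2.3** *Let $\{C_\omega\}$ be a family of convex sets, and let*

$$x_{n+1}=\beta_{n+1}x_n+(1-\beta_{n+1})P_{\omega_{n+1}}x_n, \tag{2.16}$$

*where the $\omega_n$ have law $\mu$, the $\beta_n$ are uniform on $(0,1)$, and all these variables are independent. There is an absolute constant $c$ such that, for all $n\ge0$ and $z\in H$,*

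$$\mathbb EF(x_n)\le c\Big(\frac{\|x_0-z\|^2}{n+1}+F(z)\Big).$$

*In particular, $\sup_n\mathbb EF(x_n)\le cF(x_0)$. Also, $\mathbb EF(x_n)\to0$ whenever $\inf F=0$, whether or not the infimum is attained.*

*Proof* Put $\rho_n=(\mathbb EF(x_n))^{1/2}$. For $\theta\in[0,1]$, Lemma 1.1 and convexity give

$$\|x-\theta(x-P_\omega x)-z\|^2\le\|x-z\|^2+\theta\big(2d(z,C_\omega)^2-\tfrac12d(x,C_\omega)^2\big).$$

Consider any run of the method whose weights $\theta_k\in[0,1]$ are independent, identically distributed, independent of the sets, and have mean $\bar\theta>0$. Such a run satisfies

$$\sum_{k<t}\mathbb EF(x_k)\le\frac2{\bar\theta}\|x_0-z\|^2+4tF(z). \tag{2.17}$$

For arbitrary weights in $[0,1]$, we also have the pathwise bound

$$\|x_t-x_0\|^2\le2\sum_{k=1}^td(x_0,C_{\omega_k})^2. \tag{2.18}$$

It suffices to prove $\rho_n=O(\rho_0)$ with an absolute constant. Indeed, restarting at $x_k$, averaging over $k\le n$ and using (2.17) then gives the theorem. By (2.17) with $z=x_0$, we may assume $n\ge16$.

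First, we deform the orbit. For $\lambda\ge1$, let $x_k(\lambda)$ be the orbit of $x_0$ obtained by replacing each $\beta_k$ with $\min\{1,\lambda\beta_k\}$. We claim that

$$\mathbb E\int_1^4\|\dot x_n(\lambda)\|^2\,d\lambda\le28\,n\rho_0^2, \tag{2.19}$$

where the dot denotes differentiation in $\lambda$.

Fix $k<n$, and write $\beta=\beta_{k+1}$ and $v=x_k-P_{\omega_{k+1}}x_k$. The functions $x_k$ and $v$ are Lipschitz on $[1,4]$, hence differentiable almost everywhere. The mapping $I-P_\omega$ is firmly nonexpansive and is the gradient of $\frac12d(\cdot,C_\omega)^2$. Therefore

$$\langle\dot v,\dot x_k\rangle\ge\|\dot v\|^2,\qquad\frac d{d\lambda}\|v\|^2=2\langle v,\dot x_k\rangle .$$

For $\lambda>1/\beta$ we have $x_{k+1}=x_k$. For $\lambda<1/\beta$, put $\theta=1-\lambda\beta$. Then $\dot x_{k+1}=\dot x_k-\theta\dot v+\beta v$, and

$$\begin{aligned}\|\dot x_{k+1}\|^2&\le\|\dot x_k\|^2-\theta\|\dot v\|^2+2\beta\langle v,\dot x_k\rangle-2\theta\beta\langle v,\dot v\rangle+\beta^2\|v\|^2\\&\le\|\dot x_k\|^2+\beta\frac d{d\lambda}\|v\|^2+2\|v\|^2 .\end{aligned}$$

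With $\Lambda=\min\{4,1/\beta\}$, integration yields

$$\int_1^4\|\dot x_{k+1}\|^2d\lambda\le\int_1^4\|\dot x_k\|^2d\lambda+\|v(\Lambda)\|^2+2\int_1^4\|v\|^2d\lambda .$$

The variable $\Lambda$ is independent of the function $v(\cdot)$, and its law does not depend on $k$. For each fixed $\lambda$, (2.17) gives $\sum_{k<n}\mathbb EF(x_k(\lambda))\le4n\rho_0^2$. Taking expectations and summing over $k$ proves (2.19).

Next, we use the deformation to couple different times. Let $\beta_{(1)}<\dots<\beta_{(n)}$ be the ordered values of $\beta_1,\dots,\beta_n$. For $0\le i<n$ put

$$\lambda_i=1/\beta_{(i+1)},\qquad Y_i=x_n(\lambda_i).$$

At $\lambda=\lambda_i$, exactly $i$ of the modified parameters are smaller than one, and the other steps do nothing. Given $\beta_{(i+1)}$ and the positions of these $i$ parameters, they are independent and uniform on $(0,1)$. Hence $Y_i$ has the law of $x_i$.

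Fix $1\le j\le n/8$ and put $\varepsilon=\sqrt{j/n}$. There are at least $n/4$ integers $i$ with $n/2\le i<n-j$. For each of them consider the event

$$E_i=\big\{\lambda_i\le4,\ \ \beta_{(i+j+1)}-\beta_{(i+1)}\le\varepsilon\big\}.$$

On $E_i$ we have $\lambda_i-\lambda_{i+j}\le16\varepsilon$, and so

$$\|Y_{i+j}-Y_i\|^2\le16\varepsilon\int_{\lambda_{i+j}}^{\lambda_i}\|\dot x_n\|^2d\lambda .$$

Almost every $\lambda$ lies in at most $j$ of these intervals. By (2.19), some $i$ therefore satisfies

$$\mathbb E\big[\mathbf 1_{E_i}\|Y_{i+j}-Y_i\|^2\big]=O(\varepsilon j\rho_0^2).$$

The spacing $\beta_{(i+j+1)}-\beta_{(i+1)}$ has the beta distribution with parameters $j$ and $n+1-j$. Its third moment is at most $6(j/n)^3$. Hoeffding's inequality gives $\mathbb P(\lambda_i>4)\le e^{-n/8}$. Hence $\mathbb P(E_i^c)=O(\varepsilon^3)$. The bound (2.18) does not involve the $\beta_k$, so

$$\mathbb E\big[\mathbf 1_{E_i^c}\|Y_{i+j}-Y_i\|^2\big]\le8n\rho_0^2\,\mathbb P(E_i^c)=O(\varepsilon j\rho_0^2).$$

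Now run (2.16) from $Y_i$ and from $Y_{i+j}$ with the same fresh samples. A step with weight $\theta=1-\beta$ decreases the squared distance between two points $x,y$ by at least $\theta\|(x-P_\omega x)-(y-P_\omega y)\|^2$, and $\mathbb E\theta=\frac12$. Arguing as in (2.3), and using $i\le n$, we obtain

$$\sum_{k\ge n}(\rho_{k+j}-\rho_k)^2\le2\,\mathbb E\|Y_{i+j}-Y_i\|^2=O\Big(j\sqrt{j/n}\;\rho_0^2\Big).$$

Finally, apply Lemma 1.2 with $n/8<J\le n/4$. Its first term is $O(\rho_0)$ by (2.17). Its second term is $O\big(\rho_0\sum_j(j/n)^{1/4}\big)$, which is $O(\rho_0)$ because $j$ runs over powers of two. □

**Remark 2.4** The order $1/n$ in Theorem 2.3 is optimal. In $H=\mathbb R$, draw the set $\{0\}$ with probability $1/(n+1)$ and the set $\mathbb R$ otherwise. With probability at least $1/e$ the point has not moved after $n$ steps. Hence $\mathbb EF(x_n)\ge x_0^2/(e(n+1))$, whatever the relaxation parameters are.

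## 3 Applications

We first combine the examples of Theorem 2.2 into a single family. The resulting index set is uncountable.

**Theorem 3.1** *Let $\varepsilon_n>0$ tend to zero. Each of the following occurs for some family of convex sets in $\ell^2$, with $x_0=0$ and the iteration* (1.1).

(a) *We have $\sup_\omega d(0,C_\omega)\le1$ and $\inf_x\sup_\omega d(x,C_\omega)=0$, but almost surely*

$$\limsup_{n\to\infty}\frac{\|x_n-x_{n+1}\|}{1+\varepsilon_n\log n}=\infty .$$

*The step lengths do not converge in law. For the same family, the iteration* (2.16) *satisfies $\mathbb EF(x_n)\to0$.*

(b) *The sets have a common point in the unit ball, but almost surely*

$$\limsup_{n\to\infty}\frac{\sqrt n\,\|x_n-x_{n+1}\|}{1+\varepsilon_n\log n}=\infty .$$

*Proof* Choose large increasing integers $n_k\ge2^k$, $k\ge1$, with

$$2^{-k}\log n_k\ge k(1+\varepsilon_{n_k}\log n_k).$$

Take the configuration of Theorem 2.2 for $n_k$ and translate its starting point to $0$. Scale it by $2^{-k}$ in case (a), and by $2^{-k}n_k^{-1/2}$ in case (b). Denote the space by $H_k$, the polytopes by $C^k_i$ and their common point by $z_k$.

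Let $H$ be the Hilbert sum of the $H_k$, and let $\mu$ be the product of the uniform measures. For $\omega=(i_1,i_2,\dots)$ put

$$C_\omega=\{x\in H:\ x^k\in C^k_{i_k}\text{ for all }k\}.$$

Since $d(0,C^k_i)\le2^{-k}$, this set is nonempty and $d(0,C_\omega)\le1$. The projection onto it acts on each component separately, and is therefore jointly measurable.

In case (a), the point $(z_1,\dots,z_m,0,\dots)$ lies within $2^{-m}$ of every $C_\omega$. In case (b), the point $(z_1,z_2,\dots)$ lies in the unit ball and in every $C_\omega$.

By the Borel–Cantelli lemma, almost surely the $k$th component makes its long step at time $n_k$ for all large $k$. This proves both limit statements. In case (a), the step lengths tend to infinity almost surely along the fixed sequence $\{n_k\}$, so their laws are not tight. The last assertion of (a) follows from Theorem 2.3. □

Next, we consider variational inclusions of the kind treated in [1], under the additional assumption that the operators come from convex functions.

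**Theorem 3.2** *For $i\ge1$, let $f_i$ be convex and differentiable with $\nabla f_i$ $\delta_i$-inverse-strongly monotone. Let $g_i$ be proper, convex and lower semicontinuous, let $0<\lambda_i\le\delta_i/2$, and put*

$$T_i=(I+\lambda_i\partial g_i)^{-1}(I-\lambda_i\nabla f_i).$$

*Let $x_{n+1}=T_{\omega_{n+1}}x_n$, with independent, identically distributed indices. If $z\in\bigcap_i(\nabla f_i+\partial g_i)^{-1}(0)$, then*

$$\mathbb E\|x_n-T_{\omega_{n+1}}x_n\|^2\le256\Big(2+\tfrac12\log_2(n+1)\Big)^2\,\frac{\|x_0-z\|^2}{n+1}.$$

*Proof* We drop the index $i$. The mapping $T$ is a composition of two firmly nonexpansive mappings, so (A1) holds for every $\nu\le\frac12$. Put

$$\Phi=\lambda\big(f+g-f(z)-g(z)\big)\ge0,\qquad\ell(x)=2\Phi(Tx)+\|x-Tx\|^2 .$$

Then (A3) holds and $\ell(z)=0$.

Let $v=x-Tx$. The mapping $\lambda\nabla f$ is $\frac12$-Lipschitz, and $v-\lambda\nabla f(x)\in\lambda\partial g(Tx)$. The descent lemma and convexity give, for every $w$,

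$$\Phi(Tx)\le\Phi(w)+\langle v,x-w\rangle-\tfrac34\|v\|^2 .$$

With $w=Ty$, it follows that

$$\begin{aligned}\|Tx-y\|^2-\|x-y\|^2&\le2\Phi(Ty)-2\Phi(Tx)-\tfrac12\|v\|^2+2\langle v,y-Ty\rangle\\&\le4\ell(y)-\tfrac14\ell(x).\end{aligned}$$

Thus Theorem 2.1 applies with $\nu=\frac14$. □

Finally, we consider stochastic gradient steps whose size is the reciprocal of the Lipschitz constant. When the functions have a common minimizer, the last-iterate bound of [11] for this step size is $O(n^{-1/2})$.

**Theorem 3.3** *Let $f_\omega\ge0$ be jointly measurable convex functions with $1$-Lipschitz gradients, and suppose that $f=\int f_\omega\,d\mu$ is finite. Let $x_{n+1}=x_n-\nabla f_{\omega_{n+1}}(x_n)$, where the $\omega_n$ are independent with law $\mu$. There is an absolute constant $c$ such that, for all $n\ge0$ and $z\in H$,*

$$\mathbb Ef(x_n)\le c\,\log^3(n+2)\Big(\frac{\|x_0-z\|^2}{n+1}+f(z)\Big).$$

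*Proof* The mappings $T_\omega=I-\nabla f_\omega$ are firmly nonexpansive, and (A3) holds with $\ell_\omega=2f_\omega$. Put $v=\nabla f_\omega(x)$ and $w=\nabla f_\omega(y)$. From the inequality $f_\omega(y)\ge f_\omega(x)+\langle v,y-x\rangle+\frac12\|v-w\|^2$ we get

$$\|T_\omega x-y\|^2-\|x-y\|^2\le\ell_\omega(y)-\ell_\omega(x)+\tfrac12\|v\|^2+\|w\|^2\le2\ell_\omega(y)-\tfrac12\ell_\omega(x).$$

So Theorem 2.1 applies with $\nu=\frac12$.

To pass from steps to function values, we use the averaging argument of Shamir and Zhang [20]. Let $m=\lfloor n/2\rfloor$, let $a=\max_{m\le k\le n}\mathbb E\|x_k-x_{k+1}\|^2$, and let $S_i$ be the mean of $\mathbb Ef(x_i),\dots,\mathbb Ef(x_n)$. For $m\le i\le k\le n$, convexity and independence give

$$\mathbb E\|x_{k+1}-x_i\|^2\le\mathbb E\|x_k-x_i\|^2-2\,\mathbb E\big(f(x_k)-f(x_i)\big)+a .$$

Summing over $k$ shows that $\mathbb Ef(x_i)\ge S_i-a/2$. For $i<n$ this implies $S_{i+1}\le S_i+a/(2(n-i))$. Hence

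$$\mathbb Ef(x_n)=S_n\le S_m+\tfrac a2\big(1+\log(n+1)\big).$$

Now bound $S_m$ by (2.1) and $a$ by Theorem 2.1. □

Applied to $f_\omega=\frac12d(\cdot,C_\omega)^2$, Theorem 2.2 shows that the exponent $3$ in Theorem 3.3 cannot be lowered below $2$. We do not know the best exponent there. We also do not know whether the logarithm in Theorem 2.2 is needed when the number of sets is fixed.
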